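# MINIMAX RATES FOR CONDITIONAL *U*-STATISTICS AND THE SPECTRUM OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

Let $h$ be a bounded symmetric kernel and $\theta(x)=\mathbb E[h(Y_1,Y_2)\mid X_1=X_2=x]$, $x\in[0,1]^d$. Suppose that $\theta$ is $\beta$-Hölder, while the design density and the regressions $\mathbb E[h(y,Y)\mid X=x]$ are only $\alpha$-Hölder. Suppose also that the design density is bounded away from zero and that the conditional laws of $Y$ have bounded densities with respect to its marginal law. For $0<q\le2$ and $\alpha\le d/(4-q+d/\beta)$, we prove that $\theta(x_0)$ can be estimated at the rate $n^{-2/(q+d/\alpha+d/\beta)}$ if and only if the $j$th eigenvalue of $h$ is $O(j^{-1/q})$, uniformly over all probability measures. For constant $\theta$, the smoothness needed for the rate $n^{-1/2}$ takes every value in $(d/4,d/2]$ as $h$ varies. It is $d/3$ for the Wilcoxon kernel. For an indicator kernel it is $d/2$ exactly when the VC dimension is infinite.

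**1. Introduction.** In this paper we ask how much smoothness is needed to estimate a conditional $U$-functional of degree two at coinciding arguments. The answer depends on the $U$ kernel, through the decay of its eigenvalues.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Here $X$ has a density $f$ on $[0,1]^d$, and $Y$ takes values in a Borel subset $\mathcal Y$ of a Euclidean space. Let $h$ be symmetric and measurable, with $|h|\le1$. Stute (1991) introduced kernel estimates of

$$m(x_1,x_2)=\mathbb E[h(Y_1,Y_2)\mid X_1=x_1,X_2=x_2]$$

and of its analogues of higher degree. For $d=1$, his Corollary 2.4 and the comment after it give the rate $n^{-2/5}$ when $m$ and $f$ are twice differentiable. In three of his five examples, however, the object of interest is only

$$\theta(x)=m(x,x),$$

and $\theta$ may be much smoother than $m$. For the Wilcoxon kernel $1_{\{y_1+y_2>0\}}$, for instance, $\theta\equiv1/2$ whenever the conditional laws are continuous and symmetric about zero, however irregularly they depend on $x$. The nuisance function of the problem is the one that appears in the Hájek projection,

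$$g(x,y)=\mathbb E[h(y,Y)\mid X=x].$$

Write $\|\cdot\|_\alpha$ for the usual Hölder norm on $[0,1]^d$, which involves derivatives up to order $\lceil\alpha\rceil-1$. Let $P_x$ be the conditional law and $P_Y$ the marginal law of $Y$. Fix $L\ge2$, $0<\alpha<\infty$ and $\alpha\le\beta\le\infty$. Let $\mathcal P$ consist of all distributions such that

(i) $f\ge1/L$ and $\|f\|_\alpha\le L$;

(ii) $P_x\le LP_Y$ for all $x$;

(iii) $\|g(\cdot,y)\|_\alpha\le L$ for $P_Y$-almost all $y$;

(iv) $\|\theta\|_\beta\le L$.

For $\beta=\infty$, condition (iv) means that $\theta$ is constant, and $d/\beta=0$. Given $x_0\in[0,1]^d$, the minimax risk is

$$R_n=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta(x_0)|.$$

For a probability measure $\mu$ on $\mathcal Y$, let $\lambda_j(\mu)$ be the eigenvalues of the operator $Hu=\int h(\cdot,y)u(y)\,\mu(dy)$ on $L^2(\mu)$. They are listed by decreasing modulus and padded with zeros. Put

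$$s_j=\sup_\mu|\lambda_j(\mu)|.$$

These numbers depend on $h$ alone. Since $\sum_j\lambda_j(\mu)^2\le1$, we always have $s_j\le j^{-1/2}$. Finally, for $0<q\le2$, set

$$\rho^*=\frac1{2+d/\beta},\qquad \rho_q=\frac2{q+d/\alpha+d/\beta},\qquad \alpha_q=\frac d{4-q+d/\beta}.$$

Thus $n^{-\rho^*}$ is the ordinary regression rate, and $\rho_q\le\rho^*$ exactly when $\alpha\le\alpha_q$. Our main result is that, for every $h$ as above and every $\alpha\le\alpha_q$,

$$R_n=O(n^{-\rho_q})\quad\text{if and only if}\quad s_j=O(j^{-1/q}).\tag{1.1}$$

Section 2 constructs the estimate (Theorem 1). Section 3 proves the converse (Theorem 2) and gives the exact order of $R_n$ when $s_j\asymp j^{-1/p}$ (Theorem 3). Section 4 contains examples. For the Wilcoxon kernel with $d=1$ and $\beta=2$, the rate $n^{-2/5}$ is attainable over $\mathcal P$ if and only if $\alpha\ge2/7$.

Later work on Stute's estimate includes uniform consistency [Dony and Mason (2008)] and its use in regression models [Derumigny (2019)]. Escanciano and Gazzei (2026) study debiased estimation for functionals of conditional distributions. The closest minimax results concern quadratic and other smooth integral functionals. There the critical smoothness for the rate $n^{-1/2}$ is $d/4$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008, 2009).

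For the conditional variance with $d=1$, Shen, Gao, Witten and Han (2020) found the pointwise rate, with critical smoothness $\beta/(4\beta+2)$. Kennedy, Balakrishnan, Robins and Wasserman (2024) obtained the corresponding value $d/(4+2d/\beta)$ for conditional treatment effects, under conditions on the design. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat constant variance under rough designs. These regression problems involve finitely many nuisance regressions, as does a kernel of finite rank.

Infinite rank changes the picture. A perturbation of $P_x$ along an eigenfunction with small eigenvalue $\tau$ can move both $g$ and $\theta$ by about $\tau$, although its effect on $\theta$ is purely quadratic. The more such eigenfunctions there are, the harder the perturbation is to detect. I know of no earlier characterization like (1.1).

Two remarks on scope may be useful. First, we consider only degree two and known $\alpha,\beta$, and the upper bound is not claimed to be sharp for finite rank. Second, nothing is assumed about eigenfunctions or the signs of eigenvalues, and $P_Y$ is unknown. Much of the work goes into avoiding such assumptions.

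Throughout, $c$ and $C$ are positive constants that do not depend on $n$, on the distribution in $\mathcal P$, or on the parameters $r,\tau,a,\delta$ used below. Quoted results are collected in the Appendix.

**2. An upper bound.** We split $h$ into spectral bands and estimate each band from pairs of close design points. The permitted distance within a pair depends on the band. Close pairs and local polynomials were combined by Shen et al. (2020), and our projection kernels are those of Robins et al. (2008). For quadratic functionals in a known basis, compare Donoho and Nussbaum (1990).

Fix a distribution in $\mathcal P$ and put $\mu=P_Y$. Let $\mathcal Y_0$ be a set of full measure on which (iii) holds. For a bounded kernel $k$ and signed measures $\nu,\nu'$, write

$$k[\nu,\nu']=\iint k\,d\nu\,d\nu',\qquad \|k\|^2=\iint k^2\,d\mu\,d\mu,\qquad |\nu|_h=\sup_{y\in\mathcal Y_0}\Big|\int h(y,\cdot)\,d\nu\Big|.$$

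Since only rates matter, we may assume that a second, independent sample $Y_1',\dots,Y_n'$ is available. Define

$$B=\big[n^{-1}h(Y_i',Y_j')\big]_{i,j\le n},\qquad v(y)=n^{-1/2}\big(h(y,Y_i')\big)_{i\le n},$$

and, with $\mathrm i=\sqrt{-1}$,

$$h_\tau(y,y')=\operatorname{Re}\,v(y)^t(B+\mathrm i\tau I)^{-1}v(y').$$

This is a version, for indefinite kernels, of the regularized Nyström approximation; cf. Williams and Seeger (2001) and Bach (2013). We analyze it by the Schur complement argument familiar from random matrix theory.

LEMMA 2.1. *Let $0<q<2$, $s_j=O(j^{-1/q})$ and $n^{-1/2}\le\tau\le1$. Then, almost surely, for all $\nu,\nu'$,*

$$|h_\tau[\nu,\nu']|\le\tau^{-1}|\nu|_h|\nu'|_h.\tag{2.1}$$

*Moreover,*

$$\mathbb E\|h-h_\tau\|^2\le C\tau^{2-q}.\tag{2.2}$$

PROOF. Since $B$ is real and symmetric, $(B+\mathrm i\tau I)^{-1}$ has norm at most $1/\tau$. When all $Y_i'$ lie in $\mathcal Y_0$, the vector $\int v\,d\nu$ has length at most $|\nu|_h$. This gives (2.1).

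Take two more independent observations $Y'_{n+1},Y'_{n+2}$ and put

$$\tilde B=\big[n^{-1}h(Y_i',Y_j')\big]_{i,j\le n+2},\qquad \Gamma=(\tilde B+\mathrm i\tau I)^{-1}.$$

The lower right $2\times2$ block of $\Gamma$ is the inverse of the Schur complement $S=\mathrm i\tau I+D/n$, where

$$D_{ij}=h(Y'_{n+i},Y'_{n+j})-v(Y'_{n+i})^t(B+\mathrm i\tau I)^{-1}v(Y'_{n+j}).$$

We have $|D_{ij}|/n\le2/(n\tau)\le2\tau$, so $|\det S|\le13\tau^2$. The formula for a $2\times2$ inverse now gives

$$|(h-h_\tau)(Y'_{n+1},Y'_{n+2})|\le|D_{12}|\le13n\tau^2|\Gamma_{n+1,n+2}|.$$

By exchangeability, all off-diagonal entries of $\Gamma$ have the same distribution. They do not change if we subtract $(\mathrm i\tau)^{-1}I$. Hence

$$n^2\,\mathbb E|\Gamma_{n+1,n+2}|^2\le\mathbb E\|\Gamma-(\mathrm i\tau)^{-1}I\|_{\mathrm{HS}}^2=\mathbb E\sum_j\frac{\tilde\lambda_j^2}{\tau^2(\tilde\lambda_j^2+\tau^2)},$$

where $\tilde\lambda_j$ are the eigenvalues of $\tilde B$. The nonzero ones are $(n+2)/n$ times those belonging to the empirical measure of $Y_1',\dots,Y'_{n+2}$. Thus $|\tilde\lambda_j|\le3s_j$, and

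$$\mathbb E\|h-h_\tau\|^2\le169\sum_j\min(9s_j^2,\tau^2)\le C\tau^{2-q}.\qquad\square$$

Let $W\subset[0,1]^d$ be a cube of side $a$ containing $x_0$. Let $w$ be a monomial in $(x-x_0)/a$ of degree at most $2\lceil\beta\rceil$. Divide $W$ into cubes of side $\delta$, with $a/\delta$ an integer. Let $\Pi$ be the orthogonal projection in $L^2(W)$ onto the functions that are polynomials of degree at most $2\lceil\beta\rceil+\lceil\alpha\rceil$ on each small cube. If $\beta=\infty$, take $a=1$ and read $\lceil\beta\rceil$ as zero.

The kernel $\Pi(x,x')$ is bounded by $C\delta^{-d}$ and vanishes unless $x,x'$ lie in the same small cube. With $G_x=f(x)P_x$, put

$$I(k,w)=a^{-d}\int_Ww(x)\,k[G_x,G_x]\,dx,$$

$$T(k,w,\delta)=\frac{a^{-d}}{n(n-1)}\sum_{i\ne j}w(X_i)\Pi(X_i,X_j)k(Y_i,Y_j).$$

We let $\Pi$ act on measure-valued functions through its kernel, and write $\Delta^w=wG-\Pi(wG)$.

LEMMA 2.2. *For every bounded symmetric nonrandom $k$,*

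$$I(k,w)-\mathbb ET(k,w,\delta)=a^{-d}\int_Wk[\Delta_x^w,\Delta_x^1]\,dx\tag{2.3}$$

*and*

$$\operatorname{Var}T(k,w,\delta)\le C\|k\|^2\Big(\frac1{na^d}+\frac1{n^2a^d\delta^d}\Big).\tag{2.4}$$

*Furthermore, $|\Delta_x^w|_h\le C\delta^\alpha$. The right side of* (2.3) *is $O(\delta^\alpha)$ for $k=h$ and $O(\delta^{2\alpha})$ for $k\equiv1$.*

PROOF. The mean of $T$ is $a^{-d}\int_Wk[(wG)_x,(\Pi G)_x]\,dx$. So the left side of (2.3) equals $a^{-d}\int_Wk[(wG)_x,\Delta^1_x]\,dx$. Now $\Pi(wG)$ is a finite sum of fixed measures multiplied by functions in the range of $\Pi$, and $\Delta^1$ integrates to zero against each such function. Subtracting $\Pi(wG)$ in the first argument gives (2.3).

By (i) and (ii), $G_x\le L^2\mu$. The kernel of the $U$-statistic $T$ therefore has second moment at most $Ca^{-d}\delta^{-d}\|k\|^2$. Its conditional expectation, given that either argument equals $(x,y)$, is bounded by $Ca^{-d}1_W(x)\int|k(y,\cdot)|\,d\mu$. This has second moment at most $Ca^{-d}\|k\|^2$, and (A1) yields (2.4).

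For $y\in\mathcal Y_0$ we have $\int h(y,\cdot)\,dG_x=f(x)g(x,y)$, and $\|fg(\cdot,y)\|_\alpha\le C$. By Taylor's formula, $wfg(\cdot,y)$ is uniformly within $C\delta^\alpha$ of a function in the range of $\Pi$. Since $\Pi$ is bounded in the supremum norm, $|\Delta^w_x|_h\le C\delta^\alpha$.

The same argument applied to $wf$ gives $|\Delta_x^w(\mathcal Y)|\le C\delta^\alpha$, which settles the case $k\equiv1$. Finally, the total variation measure of $\Delta_x^w$ is at most $C\mu$. Hence $|h[\Delta_x^w,\Delta_x^1]|\le C|\Delta_x^1|_h\le C\delta^\alpha$. □

THEOREM 1. *If $0<q\le2$ and $s_j=O(j^{-1/q})$, then*

$$R_n\le Cn^{-\min(\rho_q,\rho^*)}.$$

PROOF. Hölder classes are nested, up to a change of $L$, so we may assume $\alpha\le\alpha_q$. Put $\varepsilon=n^{-\rho_q}$ and $a=\varepsilon^{1/\beta}$. Then

$$na^d\ge\varepsilon^{-2},\qquad n^2a^d\varepsilon^{d/\alpha}=\varepsilon^{-q}.\tag{2.5}$$

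We first estimate $I(h,w)$ and $I(1,w)$ with mean absolute error $O(\varepsilon)$. If $q=2$, Lemma 2.2 with $\delta\asymp\varepsilon^{1/\alpha}$ does this at once.

Let $q<2$. Choose $J$ with $\varepsilon\le2^{-J}<2\varepsilon$; by (2.5), $2^{-J}\ge n^{-1/2}$. Set

$$h^{(0)}=0,\qquad h^{(l)}=h_{2^{-l}}\quad(1\le l\le J),\qquad h^{(J+1)}=h,$$

and $k_l=h^{(l+1)}-h^{(l)}$. Then $h=\sum_{l=0}^Jk_l$, and (2.2) gives $\mathbb E\|k_l\|^2\le C2^{-l(2-q)}$.

Put $\gamma=2-3q/4$ and choose $\delta_l$ so that

$$\delta_l^d\asymp\varepsilon^{d/\alpha}2^{\gamma(J-l)}.$$

The right side is at most $\varepsilon^{d/\alpha-2}\le a^d$, so we can make $a/\delta_l$ an integer. Our estimate of $I(h,w)$ is

$$\sum_{l=0}^JT(k_l,w,\delta_l).$$

Apply Lemma 2.2 conditionally on the second sample. By (2.1), the total conditional bias is at most

$$C\delta_J^\alpha+C\sum_{l=0}^J2^l\delta_l^{2\alpha}\le C\varepsilon\sum_{l=0}^J2^{-(J-l)(1-2\alpha\gamma/d)}\le C\varepsilon,$$

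because $2\alpha\gamma/d\le(4-3q/2)/(4-q)<1$. By (2.4) and (2.5), the $l$th term, centered at its conditional mean, has $L^2$ norm at most

$$C\varepsilon\big(2^{-l(2-q)/2}+2^{-(J-l)q/8}\big).$$

These bounds also sum to $O(\varepsilon)$. The computation for $l=0$ shows that $T(1,w,\delta_0)$ estimates $I(1,w)$ with error $O(\varepsilon)$.

It remains to recover $\theta(x_0)$. Let $\mathbf z$ be the vector of monomials in $(x-x_0)/a$ of degree less than $\beta$, beginning with 1. For $\beta=\infty$, let $\mathbf z=1$. Put

$$M=a^{-d}\int_W\mathbf z\mathbf z^tf^2\,dx,\qquad \mathbf b=a^{-d}\int_W\mathbf z f^2\theta\,dx.$$

Their entries have the form $I(1,w)$ and $I(h,w)$. Let $\hat M$ and $\hat{\mathbf b}$ be the estimates just constructed. By (i), the smallest eigenvalue of $M$ is at least some $c_0>0$. By (iv), $\mathbf b=M\mathbf t+O(\varepsilon)$, where $\mathbf t$ is a bounded vector of Taylor coefficients with first coordinate $\theta(x_0)$.

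Let $\hat\theta$ be the first coordinate of $\hat M^{-1}\hat{\mathbf b}$, truncated to $[-1,1]$, and zero if $\hat M$ is singular. Then

$$|\hat\theta-\theta(x_0)|\le C\big(\|\hat M-M\|+|\hat{\mathbf b}-\mathbf b|+\varepsilon\big).$$

Indeed, if $\|\hat M-M\|\le c_0/2$, this follows from $\hat M^{-1}\hat{\mathbf b}-\mathbf t=\hat M^{-1}(\hat{\mathbf b}-\hat M\mathbf t)$. Otherwise it follows from the truncation. Take expectations. □

**3. Lower bounds.** The eigenfunctions of $H$ may be unbounded or concentrated on very small sets, so they cannot be used directly to perturb a density. We first pass to a measure that has few atoms and many eigenvalues of the required size.

Let $D_r$ be the supremum of $|\det[h(y_i,y_j')]_{i,j\le r}|$ over all choices of the $2r$ points. If $\phi_1,\dots,\phi_r$ are orthonormal eigenfunctions for $\lambda_1(\mu),\dots,\lambda_r(\mu)$, two applications of (A2) give

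$$\iint\det[h(y_i,y_j')]\det[\phi_i(y_j)]\det[\phi_i(y_j')]\,d\mu^r\,d\mu^r=(r!)^2\lambda_1(\mu)\cdots\lambda_r(\mu).$$

Also $\int|\det[\phi_i(y_j)]|\,d\mu^r\le(r!)^{1/2}$, by (A2) and Cauchy–Schwarz. It follows that

$$r!\,s_r^r\le D_r.\tag{3.1}$$

In the other direction, let $\mu$ be the empirical measure of $y_1,\dots,y_r,y_1',\dots,y_r'$. Passing to a submatrix does not increase singular values. So the $j$th singular value of $[h(y_i,y_j')]$ is at most $2r|\lambda_j(\mu)|$, and

$$|\det[h(y_i,y_j')]|\le(2r)^r|\lambda_1(\mu)\cdots\lambda_r(\mu)|.\tag{3.2}$$

LEMMA 3.1. *Let $A\ge1$, $q>0$, $r\ge2$ and $s_r>0$. Assume that*

$$s_j\le As_r(r/j)^{1/q},\qquad1\le j\le r.\tag{3.3}$$

*Then there is an empirical measure $\mu$ of $2r$ points such that*

$$cs_r\le|\lambda_j(\mu)|\le Cs_r\qquad\text{for }r/4\le j\le r/2,$$

*where $c,C$ depend only on $A,q$.*

PROOF. By (3.1), we can choose points whose determinant has modulus at least $r!(s_r/2)^r$. Let $\mu$ be their empirical measure and put $t_j=|\lambda_j(\mu)|/s_r$. By (3.2) and $r!\ge(r/e)^r$,

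$$t_1\cdots t_r\ge(4e)^{-r}.$$

Put $i=\lfloor r/2\rfloor$. By (3.3),

$$t_1\cdots t_i\le\prod_{j=1}^rA(r/j)^{1/q}\le(Ae^{1/q})^r.$$

The $t_j$ decrease, so $t_i^{r-i}\ge(4Ae^{1+1/q})^{-r}$, and therefore $t_i\ge(4Ae^{1+1/q})^{-2}$. For $r/4\le j\le r$, (3.3) gives $t_j\le4^{1/q}A$. □

In the rest of this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. An *$(r,\tau)$-system* consists of a probability measure $\mu$, subspaces $E_\iota\subset L^2(\mu)$ indexed by $\iota\in\{0,1\}^d$, and symmetrically distributed random functions $u_\iota\in E_\iota$, such that:

(a) $E_\iota$ is orthogonal to $1$ and $H1$, and to $E_{\iota'}$ and $HE_{\iota'}$ for $\iota'\ne\iota$;

(b) $\langle Hu_\iota,u_\iota\rangle=\sigma\tau$, with one nonrandom sign $\sigma$ for all $\iota$;

(c) $|u_\iota|\le C_0$ and $|Hu_\iota|\le C_0\tau$, $\mu$-almost everywhere;

(d) $\mathbb E\langle u_\iota,v\rangle^2\le C_0\|v\|^2/r$ for all $v\in L^2(\mu)$.

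A union bound would cost a logarithm in (c). We avoid it with Šidák's inequality, in the manner of Gluskin (1989).

LEMMA 3.2. *Under the assumptions of Lemma* 3.1, *an $(r,s_r)$-system exists whenever $r\ge r_0$. Both $r_0$ and $C_0$ depend only on $A,q,d$.*

PROOF. Take $\mu$ from Lemma 3.1 and put $\tau=s_r$. For large $r$, at least $r/10$ of the eigenvalues found there have a common sign $\sigma$. Intersect the span of their eigenfunctions with $\{1,H1\}^\perp$, and call the result $E$. For $u\in E$,

$$\|Hu\|\le C\tau\|u\|,\qquad\sigma\langle Hu,u\rangle\ge c\tau\|u\|^2.\tag{3.4}$$

Choose an orthonormal basis of $E$ that diagonalizes the form $\langle Hu,u\rangle$. Select $2^d$ disjoint groups of $N\ge cr$ basis vectors, and let the $E_\iota$ be their spans. Then (a) holds.

Let $Z$ be a centered Gaussian element of $E_\iota$ with covariance $I/N$. Every atom $y$ has mass at least $1/(2r)$, so $|v(y)|\le(2r)^{1/2}\|v\|$ for all $v$. By (3.4), the Gaussian variables $Z(y)$ and $HZ(y)/\tau$ have variances at most $C$. There are at most $4r$ of them. Let $\Omega$ be the event that all have modulus at most $C_1$. For a large enough constant $C_1$, repeated use of (A3) gives

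$$\mathbb P(\Omega)\ge e^{-N/20}.$$

Inequality (A3) also shows that conditioning on $\Omega$ makes $|\langle Z,v\rangle|$ stochastically smaller. Thus

$$\mathbb E[\langle Z,v\rangle^2\mid\Omega]\le\|v\|^2/N.\tag{3.5}$$

By Chernoff's bound, $\mathbb P(\|Z\|^2<1/2)\le(e^{1/2}/2)^{N/2}\le e^{-N/11}$. For large $r$, the event $\Omega'=\Omega\cap\{\|Z\|^2\ge1/2\}$ therefore satisfies $\mathbb P(\Omega'\mid\Omega)\ge1/2$.

Condition $Z$ on the symmetric event $\Omega'$ and set

$$u_\iota=\big(\tau/|\langle HZ,Z\rangle|\big)^{1/2}Z.$$

This gives (b). By (3.4), the factor in front of $Z$ is bounded. So (c) follows from the definition of $\Omega$, and (d) from (3.5). □

LEMMA 3.3. *Let $\alpha\le\alpha_2$. Assume that an $(r,\tau)$-system exists, with $r\ge1$,*

$$r\tau^2\le1\qquad\text{and}\qquad n^2\tau^{d/\alpha+d/\beta}\le r.\tag{3.6}$$

*Then $R_n\ge c\tau$, even if $X$ is known to be uniform. Here $c$ depends only on $C_0,d,\alpha,\beta$.*

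PROOF. Put $\delta=\tau^{1/\alpha}$ and $a=\tau^{1/\beta}$, so that $\delta\le a\le1$. Since $d/\alpha-d/\beta\ge2$, (3.6) implies

$$(n\delta^d)^2\le r\tau^{d/\alpha-d/\beta}\le1.$$

Fix a smooth $\varphi\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\varphi^2(x-z)=1$. Then $\varphi(0)=1$ and $\int\varphi^2=1$. For a small constant $\eta>0$, let $b(x)=\eta\varphi((x-x_0)/a)$. If $\beta=\infty$, let $b\equiv\eta$ instead.

Take independent random functions $U_z$, $z\in\mathbb Z^d$, with $U_z$ distributed as $u_{z\bmod2}$. Let $X$ be uniform and set

$$P_x=(1+v_x)\mu,\qquad v_x=b(x)\sum_z\varphi(x/\delta-z)U_z.$$

The indices that contribute at a given $x$ are distinct modulo 2.

We check that each such distribution belongs to $\mathcal P$. For small $\eta$, (c) gives $|v_x|\le1/3$. By (a), $P_x$ is then a probability measure, and $P_x\le2P_Y$. Next,

$$g(x,y)=H1(y)+Hv_x(y).$$

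By (c), the $x$-derivatives of $Hv_x(y)$ of order $j\le\lceil\alpha\rceil$ are bounded by $C\eta\delta^{\alpha-j}$. Hence $\|g(\cdot,y)\|_\alpha\le1+C\eta$ for almost all $y$. Finally, (a) and (b) give the identity

$$\theta(x)=\langle H1,1\rangle+\sigma\tau b^2(x).$$

So (iv) holds for small $\eta$. The distribution with $P_x\equiv\mu$ also belongs to $\mathcal P$, and its value of $\theta(x_0)$ differs by $\eta^2\tau$.

Let $Q_0$ be the law of the sample when $P_x\equiv\mu$. Let $Q_1$ be its law under the perturbation, averaged over $(U_z)$. With primes denoting an independent copy, (a) gives

$$1+\chi^2(Q_1,Q_0)=\mathbb E\Big(1+\int\langle v_x,v_x'\rangle\,dx\Big)^n\le\prod_z\mathbb E\exp\big(n\omega_z\langle U_z,U_z'\rangle\big),$$

where $\omega_z=\int_{[0,1]^d}b^2(x)\varphi^2(x/\delta-z)\,dx$. Note that $\omega_z\le\eta^2\delta^d$ and $\sum_z\omega_z\le\eta^2a^d$.

By (c) and (d), the symmetric variable $\langle U_z,U_z'\rangle$ is bounded and has variance at most $C/r$. Since $n\omega_z\le1$, the $z$th factor is at most $1+Cn^2\omega_z^2/r$. By (3.6),

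$$1+\chi^2(Q_1,Q_0)\le\exp\big(C\eta^4n^2a^d\delta^d/r\big)\le2$$

for small $\eta$. Now (A4) gives $R_n\ge\eta^2\tau/4$. □

THEOREM 2. *Let $0<q\le2$ and $\alpha\le\alpha_q$. Then*

$$R_n=O(n^{-\rho_q})\quad\textit{if and only if}\quad s_j=O(j^{-1/q}).$$

The case $\alpha=\alpha_q$ characterizes the kernels for which the regression rate $n^{-\rho^*}$ is attainable at that smoothness. No regularity of the sequence $(s_j)$ is required.

PROOF. Sufficiency is Theorem 1. Suppose that $K_j=j^{1/q}s_j$ is unbounded. Let $r\to\infty$ through indices with $K_r=\max_{j\le r}K_j$. Then $K_r\to\infty$, and (3.3) holds with $A=1$. Put

$$\tau=s_r,\qquad n=\big\lfloor(r\tau^{-d/\alpha-d/\beta})^{1/2}\big\rfloor.$$

Condition (3.6) holds and $\alpha_q\le\alpha_2$. So Lemmas 3.2 and 3.3 give $R_n\ge c\tau$. Since $r=K_r^q\tau^{-q}$, we have $n^2\ge\frac14K_r^q\tau^{-2/\rho_q}$. Therefore

$$n^{\rho_q}R_n\ge c(K_r^q/4)^{\rho_q/2}\to\infty.\qquad\square$$

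THEOREM 3. *If $s_j\asymp j^{-1/p}$ for some $0<p\le2$, then*

$$R_n\asymp n^{-2/(p+d/\alpha+d/\beta)}+n^{-1/(2+d/\beta)}.$$

PROOF. The upper bound is Theorem 1. For the lower bound, first let $\alpha\le\alpha_p$. Condition (3.3) holds with $q=p$ and a fixed $A$, for all $r$. Take $r=\lceil Kn^{p\rho_p}\rceil$ and $\tau=s_r$. For a large constant $K$, (3.6) holds. Hence $R_n\ge cs_r\ge cn^{-\rho_p}$.

Now let $\alpha>\alpha_p$. Since $h$ is not constant, there are $y,y'$ such that $h(y,y)$, $h(y,y')$ and $h(y',y')$ are not all equal. Let $\mu_t$ give masses $1-t$ and $t$ to these points. The polynomial $t\mapsto h[\mu_t,\mu_t]$ has nonzero derivative at some $t_0\in(0,1)$.

Put $\varepsilon=n^{-\rho^*}$ and $a=\varepsilon^{1/\beta}$, and define $b$ as in Lemma 3.3. With uniform $X$, compare $P_x=\mu_{t_0}$ and $P_x=\mu_{t_0+\varepsilon b(x)}$. Since $\alpha\le\beta$, both distributions belong to $\mathcal P$ for small $\eta$. Their values of $\theta(x_0)$ differ by at least $c\eta\varepsilon$. Their $\chi^2$ divergence for one observation is at most $C\eta^2\varepsilon^2a^d=C\eta^2/n$. Apply (A4). □

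For an arbitrary kernel, define

$$p(h)=\inf\{q>0:s_j=O(j^{-1/q})\}\in[0,2].$$

COROLLARY 3.4. *Assume $p=p(h)>0$. The rate $n^{-\rho^*}$ is attainable over $\mathcal P$ if $\alpha>\alpha_p$, and is not attainable if $\alpha<\alpha_p$. For $\alpha=\alpha_p$, it is attainable exactly when $s_j=O(j^{-1/p})$.*

PROOF. If $\alpha>\alpha_p$, use Theorem 1 with $q$ slightly larger than $p$, or with $q=2$ if $p=2$. If $\alpha<\alpha_p$, choose $q\in(0,p)$ with $\alpha\le\alpha_q$, and use Theorem 2 and $\rho_q\le\rho^*$. The boundary case is Theorem 2 with $q=p$. □

REMARK 3.5. For uniform $X$, the results with $\beta=\infty$ also hold for estimating $\int\theta(x)\,dx$ under (ii) and (iii) alone. This integral is $I(h,1)$ with $a=1$, which was estimated without (iv), and the lower bounds use uniform $X$ and constant $\theta$. When $p(h)>0$, the critical smoothness for the rate $n^{-1/2}$ is thus $d/(4-p(h))$.

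**4. Examples.** We use the following consequence of Schmidt's theorem on best approximation by operators of given rank. If $k$ has rank at most $j$, then

$$j\lambda_{2j}(\mu)^2\le\sum_{i>j}\lambda_i(\mu)^2\le\iint(h-k)^2\,d\mu\,d\mu.\tag{4.1}$$

EXAMPLE 4.1. Let $h$ take only the values 0 and 1, and consider its sections $\{y':h(y,y')=1\}$. If there are finitely many distinct sections, $h$ has finite rank and Theorem 1 applies for every $q$.

Otherwise the rank is infinite, because an $r$-dimensional function space contains at most $2^r$ indicators. A nonzero integer determinant has modulus at least one, so (3.2) gives $s_1\cdots s_r\ge(2r)^{-r}$ for all $r$. A bound $s_j\le Aj^{-1/q}$ would give $s_1\cdots s_r\le A^r(r!)^{-1/q}$. Hence $p(h)\ge1$.

Suppose that the sections have finite Vapnik–Chervonenkis (VC) dimension $V\ge1$. By (A5), there are at most $j$ sections such that every section is within $Cj^{-1/V}$ of one of them in $L^1(\mu)$. Replacing each section by the first nearest one gives a kernel of rank at most $j$. By (4.1),

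$$s_j=O\big(j^{-(V+1)/(2V)}\big),\qquad p(h)\le\frac{2V}{V+1}<2.$$

Suppose instead that the VC dimension is infinite. Then every finite 0–1 matrix occurs as $[h(y_i,y_j')]$. For $r$ a power of two, take the average of an $r\times r$ Hadamard matrix and the matrix of ones. Its $(r-1)$th singular value is at least $\sqrt r/2$. Thus $s_{r-1}\ge1/(4\sqrt r)$, and $s_j\asymp j^{-1/2}$.

For constant $\theta$, the critical smoothness of an indicator kernel is therefore either at most $d/4$ or in $[d/3,d/2]$. It equals $d/2$ if and only if the VC dimension is infinite.

EXAMPLE 4.2. Let $h(y,y')=1_{\{y+y'>0\}}$, as in Example 4.3 of Stute (1991). Condition (iii) now concerns the conditional distribution function of $Y$. The sections have VC dimension one, so $s_j=O(1/j)$.

For the reverse bound, let $\mu$ be uniform on $[-1,1]$ and put $I_j=((j-1)/r,j/r)$, $1\le j\le r$. Define

$$F_j(y)=\begin{cases}r^{-1}\sin2\pi ry,&y\in I_j,\\ r^{-1}(\cos2\pi ry-\cos4\pi ry),&-y\in I_j,\\0,&\text{otherwise},\end{cases}$$

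and $e_j=F_j'$. Then $He_j(y)=-F_j(-y)/2$, so $e_j$ and $He_j$ both vanish almost everywhere outside $I_j\cup(-I_j)$. Direct integration gives

$$\langle e_j,1\rangle=\langle e_j,H1\rangle=0,\qquad\langle He_j,e_j\rangle=-\frac\pi{2r^2},\qquad\|e_j\|^2\asymp\frac1r.$$

By the minimax principle for eigenvalues, $s_r\ge c/r$. So Theorem 3 applies with $p=1$. For $d=1$ and $\beta=2$ it reads

$$R_n\asymp\begin{cases}n^{-4\alpha/(3\alpha+2)},&0<\alpha\le2/7,\\ n^{-2/5},&2/7\le\alpha\le2.\end{cases}$$

The corresponding threshold for the conditional variance in Shen et al. (2020) is $1/5$. For constant $\theta$ and any $d$, the rate $n^{-1/2}$ is attainable if and only if $\alpha\ge d/3$.

These thresholds are not caused by discrete responses. Let $2^d$ divide $r$, split the $e_j$ into $2^d$ equal groups, and sum each group with independent random signs. This gives an $(r,\tau)$-system with $\tau=\pi2^{-d-1}/r$. By Lemma 3.3, the lower bound for $\alpha\le\alpha_1$ persists if all $P_x$ have Lebesgue densities between $1/3$ and $2/3$ on $[-1,1]$ and (iii) is required for every $y$.

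EXAMPLE 4.3. For $h(y,y')=|y-y'|$ on $[0,1]$, $\theta$ is the conditional Gini mean difference. Given $\mu$, partition $[0,1]$ into $O(j)$ intervals, each of which is a single point or has both length and mass at most $1/j$. Setting $h$ to zero on the diagonal blocks leaves a kernel of rank $O(j)$, with squared error at most $j^{-3}$. By (4.1), $s_j=O(j^{-2})$.

Under Lebesgue measure, $\langle Hu,u\rangle=-2\int_0^1(\int_0^yu)^2\,dy$ whenever $\int u=0$. The span of $\cos\pi ly$, $1\le l\le j$, therefore shows that $s_j\ge2(\pi j)^{-2}$. So Theorem 3 applies with $p=1/2$. The critical smoothness is $2d/7$ for constant $\theta$, and $1/4$ for $d=1$, $\beta=2$.

EXAMPLE 4.4. For bivariate $Y$, the kernel $\operatorname{sgn}(y_1-y_1')\operatorname{sgn}(y_2-y_2')$ gives the conditional Kendall's tau. It is integer-valued and has infinite rank, so $p(h)\ge1$ as in Example 4.1.

Given $2r$ points, replace the values of each coordinate by integers in $[0,2^\ell)$, where $\ell=\lceil\log_22r\rceil$, keeping their order and ties. Then

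$$\operatorname{sgn}(t-t')=\sum_I\big[1_{I^+}(t)1_{I^-}(t')-1_{I^-}(t)1_{I^+}(t')\big],$$

where $I$ runs over the dyadic subintervals of length at least two, with lower and upper halves $I^-,I^+$. This is an inner product of two vectors of length $\sqrt\ell$. Taking tensor products represents $h(y_i,y_j')$ by vectors of length $\ell$. The Gram–Hadamard inequality gives $D_r\le\ell^{2r}$, so $s_r\le e\ell^2/r$ by (3.1).

Hence $p(h)=1$, and the critical smoothness over $\mathcal P$ is the same as in Example 4.2. This argument does not decide the boundary case $\alpha=\alpha_1$.

EXAMPLE 4.5. Every $p\in(0,2]$ occurs in Theorem 3. On $\mathcal Y=\mathbb N$, let $h$ be block diagonal. Its $l$th block, $l\ge0$, is a symmetric Hadamard matrix of order $2^l$ multiplied by $2^{l(1/2-1/p)}$. The uniform measure on this block has $2^l$ eigenvalues of modulus $2^{-l/p}$. The earlier blocks have total rank less than $2^l$, and all other entries are bounded by $2^{l(1/2-1/p)}$. By (4.1), $s_j\asymp j^{-1/p}$. For constant $\theta$, every number in $(d/4,d/2]$ is thus the critical smoothness of some kernel.

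## APPENDIX

The following results were used above.

Let $U$ be the average of $\psi(Z_i,Z_j)$ over $i\ne j$, where $Z_1,\dots,Z_n$ are i.i.d. and $n\ge2$. Put $\psi_l=\mathbb E[\psi(Z_1,Z_2)\mid Z_l]$. The variance formula of Hoeffding (1948), applied to the symmetrized kernel, gives

$$\operatorname{Var}U\le\frac2n\big(\mathbb E\psi_1^2+\mathbb E\psi_2^2\big)+\frac4{n^2}\mathbb E\psi^2.\tag{A1}$$

Andréief's identity states that, for $\phi_i,\psi_i\in L^2(\mu)$, $1\le i\le r$,

$$\int\det[\phi_i(y_j)]\det[\psi_i(y_j)]\,d\mu^r=r!\det\big[\langle\phi_i,\psi_j\rangle\big].\tag{A2}$$

Šidák (1967) proved that, for a centered Gaussian vector $(Z_0,\dots,Z_l)$ and positive $t_j$,

$$\mathbb P(|Z_j|\le t_j,\ 0\le j\le l)\ge\mathbb P(|Z_0|\le t_0)\,\mathbb P(|Z_j|\le t_j,\ 1\le j\le l).\tag{A3}$$

If $\chi^2(Q_1,Q_0)\le1$, the total variation distance of $Q_0$ and $Q_1$ is at most $1/2$. For every statistic $T$ and all real $t_0,t_1$, Le Cam's inequality then gives

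$$\max_{l=0,1}\int|T-t_l|\,dQ_l\ge|t_1-t_0|/4.\tag{A4}$$

See Chapter 2 of Tsybakov (2009) for this method and its use with mixtures.

Finally, let a class of sets have VC dimension $V$, and let $\mu$ be any probability measure. By Haussler (1995), for $0<t\le1$, the size $N$ of any subfamily with pairwise $L^1(\mu)$ distances exceeding $t$ satisfies

$$N\le e(V+1)(2e/t)^V.\tag{A5}$$

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BACH, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *Proc. Mach. Learn. Res.* **30** 185–209.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

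DERUMIGNY, A. (2019). Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

DONOHO, D. L. and NUSSBAUM, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

DONY, J. and MASON, D. M. (2008). Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli* **14** 1108–1133.

ESCANCIANO, J. C. and GAZZEI, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

GLUSKIN, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* **64** 85–96.

HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

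HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. and WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

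STUTE, W. (1991). Conditional U-statistics. *Ann. Probab.* **19** 812–825.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WILLIAMS, C. K. I. and SEEGER, M. (2001). Using the Nyström method to speed up kernel machines. *Adv. Neural Inform. Process. Systems* **13** 682–688.
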